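# On the connection between random and deterministic noise in Tikhonov regularization with quasi-symmetric penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regularization methods, the expected error under random noise bounds the worst-case error under deterministic noise. In this paper we study the same inequality for nonlinear methods. We consider Tikhonov regularization of a linear problem on a separable reflexive Banach space, with a least squares data term and a differentiable, superlinear convex penalty. Errors are measured in the Bregman distance, which we assume to be symmetric up to a constant factor, as it is for the $p$-th power of an $L^p$ norm with $1<p<\infty$. We first prove that the error is equivalent to an explicit convex function of the noise. We deduce the inequality, up to a constant, for white noise and for fixed designs under a fourth moment condition, whatever the parameter choice rule. For penalties with quadratic growth and operators with values in a bounded-kernel RKHS, we obtain it for penalized empirical risk minimization with random design. Among differentiable separable penalties, quasi-symmetry is also necessary for a uniform inequality. Finally, we show that a deterministic rate $\delta^\gamma$, $0<\gamma<1$, is equivalent to a variational source condition, and we convert learning rates into deterministic rates.

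## 1 Introduction

Let $A$ be a bounded linear operator from a Banach space $\mathcal F$ to a Hilbert space $\mathcal H$. The associated inverse problem is to determine $f^\dagger$ from
$$y=Af^\dagger .$$
In the deterministic theory one observes $y^\delta$ with $\|y^\delta-y\|\le\delta$. Given a convex penalty $J$ and a parameter $\lambda>0$, one computes
$$f_\lambda^\delta=\arg\min_f\ \tfrac12\|Af-y^\delta\|^2+\lambda J(f),\tag{1}$$
and judges the method by its error for the worst $y^\delta$.

In supervised learning $y$ is a function. One observes examples $(X_i,Y_i)$, where $Y_i$ has conditional mean $y(X_i)$ and variance $\sigma^2$, and computes
$$\hat f_\lambda=\arg\min_f\ \frac1{2n}\sum_{i=1}^n\big(Af(X_i)-Y_i\big)^2+\lambda J(f).\tag{2}$$
This method is judged by its expected error.

Guastavino and Benvenuto [1] linked the two criteria. They proved that the expected error of a sampled linear method bounds its worst-case error at a suitable noise level $\delta\le\sigma/\sqrt n$. Upper rates in $n$ therefore give upper rates in $\delta$, and lower rates pass in the opposite direction. The statement concerns each method and each solution separately, so it carries information that minimax bounds do not.

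Their proof rests on the bias-variance identity. Their estimator also uses the exact operator $A^*A$, so it differs from (2) even for quadratic $J$. When $J$ is not quadratic, the solutions (1) and (2) depend nonlinearly on the data, and neither that identity nor spectral calculus is available. Such a method could conceivably be accurate for most noise realizations and inaccurate for a few small ones. We ask for which penalties this is impossible.

### 1.1 Our contribution

We call $J$ *quasi-symmetric* if exchanging the arguments of its Bregman distance changes the distance by at most a constant factor. The positive results concern differentiable, superlinear, quasi-symmetric penalties on separable reflexive spaces. All errors are measured in the symmetric Bregman distance $S$.

Our first result is a two-sided error formula (Theorem 1). For every operator, solution, parameter and noise realization, the error is equivalent to an explicit convex function of the noise. The constants depend only on the symmetry constant of $J$. In particular, these nonlinear methods have a bias-variance decomposition that is valid from above and from below.

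We then compare the two kinds of noise. We prove
$$\inf_{\lambda>0}\ \sup_{\|y^\delta-y\|\le\sigma/\sqrt n}S(f^\delta_\lambda,f^\dagger)\ \le\ C\,\mathbb E\,S(\hat f_{\hat\lambda},f^\dagger)\tag{3}$$
for every $n$, every design distribution and every parameter choice $\hat\lambda$, even one that knows $f^\dagger$ (Theorem 3). We assume that the noise has bounded kurtosis, that $A$ maps into a reproducing kernel Hilbert space (RKHS) with bounded kernel, and that the Bregman distance grows at least quadratically near $f^\dagger$. The last condition covers $L^p$ penalties with $1<p\le2$. No source condition or eigenvalue decay is required. For white noise and for fixed designs, the corresponding inequality needs neither the kernel nor quadratic growth, and it holds for each fixed $\lambda$ (Theorem 2).

Next we show that quasi-symmetry is the exact condition among differentiable separable penalties. For these, the Gaussian inequality with fixed $\lambda$ holds with a uniform constant if and only if the penalty is quasi-symmetric (Theorem 4).

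Finally, we prove a converse theorem for noisy data. For $0<\gamma<1$, the best worst-case error is $O(\delta^\gamma)$ if and only if $f^\dagger$ satisfies the variational source condition with exponent $\gamma$ (Theorem 5). Under the assumptions of (3), this condition is thus necessary for the learning rate $n^{-\gamma/2}$.

### 1.2 Related works

The interpretation of learning as an inverse problem was developed in [3, 4]. The comparison of rates in $n$ and $\delta$ is due to [1, 2], for linear methods.

For convex penalties, upper bounds in the Bregman distance go back to [5], and variational source conditions to [6]. Rates with white noise are studied in [7], and rates with random samples in [8, 9]. For general convex estimators, [14, 15] give bounds from both sides or from below for the prediction error, whereas we study the reconstruction error.

Converse theorems for quadratic penalties are obtained by spectral methods in [10, 11]. In Banach spaces, Flemming [12] proves a converse result for a skewed Bregman distance, and Miller [13] characterizes Hölder variational source conditions by approximation rates in the image space. These are the closest predecessors of Theorem 5, which starts from the reconstruction error with noisy data and an unspecified parameter choice.

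Quasi-symmetry is a known notion. It means that the symmetry coefficient of [16] is positive, and it corresponds to the engulfing property in Monge–Ampère theory [17]. Lemmas 1 and 5 are elementary facts of the kind used there. Measuring errors in a gauge adapted to the solution, and exploiting monotonicity in that gauge, follows the quasi-norm technique for the $p$-Laplacian [18, 19]. We are not aware of earlier versions of Theorems 1–4 for nonquadratic penalties.

Section 2 establishes the error formula. Section 3 compares random and deterministic noise and proves the necessity of quasi-symmetry. Section 4 treats convergence rates, and Section 5 concludes.

## 2 Infinite dimensional setting

Throughout, $\mathcal F$ is a real separable reflexive Banach space, $\mathcal H$ is a real Hilbert space, and $B:=A^*A:\mathcal F\to\mathcal F^*$.

### 2.1 Quasi-symmetric penalties

For a convex, Gâteaux differentiable $J:\mathcal F\to\mathbb R$ we set
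$$D(f,g):=J(f)-J(g)-\langle J'(g),f-g\rangle,$$
$$S(f,g):=D(f,g)+D(g,f)=\langle J'(f)-J'(g),f-g\rangle .$$

**Definition 1.** $J$ is *quasi-symmetric with constant* $\kappa\ge2$ if $S(f,g)\le\kappa D(f,g)$ for all $f,g$. We write $\kappa':=\kappa/(\kappa-1)$.

**Assumption 1.** $J$ is convex, continuous, Gâteaux differentiable and quasi-symmetric with constant $\kappa$. Moreover, $J(f)/\|f\|\to\infty$ as $\|f\|\to\infty$.

**Example 1.** A strongly convex function with Lipschitz gradient on a Hilbert space satisfies Assumption 1. In this case $S(f,g)$ is comparable to $\|f-g\|^2$.

Now let $J(z)=|z|^p/p$ on a Euclidean space, with $1<p<\infty$. The standard estimate [18, 19] is
$$S(z+h,z)\asymp(|z|+|h|)^{p-2}|h|^2,$$
with constants depending only on $p$. Monotonicity of $J'$ gives $D(z+h,z)\ge S(z+h/2,z)$, so $J$ is quasi-symmetric. The property is preserved by sums, integrals and composition with linear maps. Hence Assumption 1 holds for $\|f\|_{L^p}^p$, for $\|f\|_{L^p}^p+\|\nabla f\|_{L^p}^p$, and for weighted $\ell^p$ penalties.

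We fix $f^\dagger$ and put
$$v^\dagger:=J'(f^\dagger),\qquad \Phi(h):=D(f^\dagger+h,f^\dagger).$$

**Lemma 1.** Let $J$ be quasi-symmetric with constant $\kappa$, and let $\theta=1/(2\kappa^2)$. For all $h\in\mathcal F$ and $s\ge1$,
$$s^{\kappa'}\Phi(h)\le\Phi(sh)\le s^\kappa\Phi(h),\qquad \Phi(-\theta h)\le\Phi(h).$$

*Proof.* Let $g=f^\dagger+h$ and $S=S(g,f^\dagger)=\langle\Phi'(h),h\rangle$. Definition 1 gives $S\le\kappa\Phi(h)$ and $S\le\kappa(S-\Phi(h))$. Thus $\varphi(s)=\Phi(sh)$ satisfies $\kappa'\varphi\le s\varphi'\le\kappa\varphi$, which proves the first claim.

The first claim, applied at the base point $g$, yields $D(f^\dagger-\theta h,g)\le(1+\theta)^\kappa D(f^\dagger,g)$. We also have the identity
$$D(f^\dagger-\theta h,g)=\Phi(-\theta h)+D(f^\dagger,g)+\theta S .$$
Therefore $\Phi(-\theta h)\le\big((1+\theta)^\kappa-1\big)\kappa\Phi(h)\le\Phi(h)$. ∎

From now on Assumption 1 is in force, except in Section 3.3. For $\varepsilon>0$, the set
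$$U_\varepsilon:=\{h:\Phi(h)\le\varepsilon,\ \Phi(-h)\le\varepsilon\}$$
is a closed, bounded, convex and symmetric neighbourhood of $0$. Let $|\cdot|_\varepsilon$ be the norm with unit ball $U_\varepsilon$. On $\mathcal F^*$ we use the norm
$$|a|_\varepsilon^*:=\varepsilon^{-1}\sup_{h\in U_\varepsilon}\langle a,h\rangle,\qquad\text{so that}\qquad|\langle a,h\rangle|\le\varepsilon\,|a|^*_\varepsilon\,|h|_\varepsilon .$$

**Lemma 2.** Let $R\ge1$. If $\Phi(h)\le R\varepsilon$, then $|h|_\varepsilon\le2\kappa^2R^{1/\kappa'}$. If $\langle\Phi'(h),h\rangle\le R\varepsilon$, then in addition $|\Phi'(h)|^*_\varepsilon\le2R^{1/\kappa'}$.

*Proof.* By Lemma 1, $\Phi(R^{-1/\kappa'}h)\le\varepsilon$, and hence $\theta R^{-1/\kappa'}h\in U_\varepsilon$. For the second claim, let $u\in U_\varepsilon$ and $s=R^{1/\kappa}$. Convexity and Lemma 1 give
$$s\langle\Phi'(h),u\rangle\le\Phi(su)+\langle\Phi'(h),h\rangle\le2R\varepsilon .\qquad∎$$

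### 2.2 A two-sided formula for the error

To treat all noise models together, for $\zeta\in\mathcal F^*$ we define
$$f_\lambda(\zeta):=\arg\min_f\ \tfrac12\|A(f-f^\dagger)\|^2-\langle\zeta,f\rangle+\lambda J(f),\qquad e(\lambda,\zeta):=S(f_\lambda(\zeta),f^\dagger).$$
A minimizer exists by reflexivity and superlinear growth. It is unique because $J$ is strictly convex: by Lemma 1, if $J$ were affine on a segment, it would be affine on a half-line. With $h=f_\lambda(\zeta)-f^\dagger$, the optimality condition is
$$\lambda\Phi'(h)+Bh=\zeta-\lambda v^\dagger .\tag{4}$$

The solution (1) corresponds to $\zeta=A^*(y^\delta-y)$. Its worst-case errors are
$$\mathcal E(\lambda,\delta):=\sup_{\|\xi\|\le\delta}e(\lambda,A^*\xi),\qquad\mathcal E(\delta):=\inf_{\lambda>0}\mathcal E(\lambda,\delta).$$
Testing (4) with $h$ gives
$$e(\lambda,A^*\xi)=\lambda^{-1}\big(\langle\xi,Ah\rangle-\|Ah\|^2\big)-\langle v^\dagger,h\rangle .\tag{5}$$
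Since $\Phi(h)\le e(\lambda,A^*\xi)$ and $\Phi$ is superlinear, the worst-case errors are finite.

Let $\Phi^*$ be the convex conjugate of $\Phi$. We introduce the convex function
$$\mathcal K_\lambda(\zeta):=\inf\{\Phi^*(a)+\Phi(b):\lambda a+Bb=\zeta\},$$
and the norm $\|\cdot\|_{\lambda,\varepsilon}$ on $\mathcal F^*$ whose unit ball is
$$\{\lambda a+Bb:\ |a|^*_\varepsilon\le1,\ |b|_\varepsilon\le1\}.$$
This ball is convex and weakly compact. Its support function is
$$N_\lambda(g):=\lambda\varepsilon|g|_\varepsilon+\sup_{b\in U_\varepsilon}\langle Ab,Ag\rangle=\varepsilon\big(\lambda|g|_\varepsilon+|Bg|_\varepsilon^*\big).$$
By the Hahn–Banach theorem,
$$\|\zeta\|_{\lambda,\varepsilon}\le t\iff|\langle\zeta,g\rangle|\le tN_\lambda(g)\ \text{ for all }g\in\mathcal F.\tag{6}$$
As functions of $\lambda$, $N_\lambda$ is nondecreasing and $N_\lambda/\lambda$ is nonincreasing.

**Theorem 1.** Under Assumption 1, the following hold for all $\lambda,\varepsilon>0$ and $\zeta\in\mathcal F^*$.

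a) If $e(\lambda,\zeta)\le\varepsilon$, then $\|\zeta-\lambda v^\dagger\|_{\lambda,\varepsilon}\le2\kappa^2$.

b) If $\|\zeta-\lambda v^\dagger\|_{\lambda,\varepsilon}\le t$ with $t\ge1$, then $e(\lambda,\zeta)\le(3\kappa^2t)^\kappa\varepsilon$.

c) We have
$$\mathcal K_\lambda(\zeta-\lambda v^\dagger)\ \le\ e(\lambda,\zeta)\ \le\ (6\kappa^4)^\kappa\,\mathcal K_\lambda(\zeta-\lambda v^\dagger).$$

*Proof.* Let $h$ solve (4) and let $v=\Phi'(h)$, so that $e(\lambda,\zeta)=\langle v,h\rangle$. Part a) follows from (4) and Lemma 2 with $R=1$.

For b), write $\zeta-\lambda v^\dagger=\lambda a+Bb$ with $|a|^*_\varepsilon\le t$ and $|b|_\varepsilon\le t$. Subtracting this from (4) and testing with $h-b$, we find
$$\lambda\langle v-a,h-b\rangle=-\|A(h-b)\|^2\le0 .$$
Let $\langle v,h\rangle=R\varepsilon$. We may suppose that $R\ge t^\kappa$, and then $t\le R^{1/\kappa'}$. By Lemma 2,
$$R\varepsilon\le\langle a,h\rangle+\langle v,b\rangle-\langle a,b\rangle\le\varepsilon t\big(|h|_\varepsilon+|v|^*_\varepsilon+t\big)\le\varepsilon t(2\kappa^2+3)R^{1/\kappa'} .$$
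Hence $R^{1/\kappa}\le3\kappa^2t$.

The left inequality in c) follows from (4) and the Fenchel identity $\Phi^*(v)+\Phi(h)=\langle v,h\rangle$. For the right inequality, take any $\varepsilon>\mathcal K_\lambda(\zeta-\lambda v^\dagger)$. Then $\zeta-\lambda v^\dagger=\lambda a+Bb$ with $\Phi^*(a)\le\varepsilon$ and $\Phi(b)\le\varepsilon$. Young's inequality gives $|a|^*_\varepsilon\le2$, and Lemma 2 gives $|b|_\varepsilon\le2\kappa^2$. Now apply b) with $t=2\kappa^2$. ∎

**Corollary 1** (Bias-variance decomposition). With constants depending only on $\kappa$,
$$\mathcal E(\lambda,\delta)\asymp e(\lambda,0)+\sup_{\|\xi\|\le\delta}\mathcal K_\lambda(A^*\xi).$$
Likewise, for every random $\zeta$ with symmetric law,
$$\mathbb E\,e(\lambda,\zeta)\asymp e(\lambda,0)+\mathbb E\,\mathcal K_\lambda(\zeta).$$

*Proof.* By Theorem 1 c), it suffices to show that
$$e(\lambda,\zeta)+e(\lambda,-\zeta)\asymp e(\lambda,0)+e(\lambda,\zeta+\lambda v^\dagger).$$
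The right-hand sides of (4) for these errors form the two pairs $(\zeta-\lambda v^\dagger,-\zeta-\lambda v^\dagger)$ and $(-\lambda v^\dagger,\zeta)$. Each vector in one pair is a combination of the other pair with coefficients of modulus at most one. If the errors of one pair are at most $\varepsilon$, part a) bounds the norms of the other pair by $4\kappa^2$. Part b) then bounds its errors by $C\varepsilon$. ∎

We shall use Theorem 1 in the following dual form.

**Definition 2.** Given $\varepsilon$ and $\delta$, a parameter $\lambda$ is *$t$-admissible* for $A$ if
$$\delta\|Ag\|+\lambda|\langle v^\dagger,g\rangle|\le tN_\lambda(g)\qquad\text{for all }g\in\mathcal F .$$

**Corollary 2.** If $\mathcal E(\lambda,\delta)\le\varepsilon$, then $\lambda$ is $2\kappa^2$-admissible. If $\lambda$ is $t$-admissible with $t\ge1$, then $\mathcal E(\lambda,\delta)\le(3\kappa^2t)^\kappa\varepsilon$.

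*Proof.* By (6), $t$-admissibility means that $\|A^*\xi-\lambda v^\dagger\|_{\lambda,\varepsilon}\le t$ whenever $\|\xi\|\le\delta$. Apply Theorem 1. ∎

Admissibility is a deterministic inequality that can be checked for one $g$ at a time. This is why the next section needs no uniform concentration bounds.

## 3 Random data

### 3.1 White noise and fixed designs

**Assumption 2.** $\zeta$ is a random element of $\mathcal F^*$, and there are $\delta>0$ and $L\ge3$ such that, for every $g\in\mathcal F$,
$$\mathbb E\langle\zeta,g\rangle=0,\qquad\mathbb E\langle\zeta,g\rangle^2\ge\delta^2\|Ag\|^2,\qquad\mathbb E\langle\zeta,g\rangle^4\le L\big(\mathbb E\langle\zeta,g\rangle^2\big)^2<\infty .$$

**Example 2.** Data $y+\delta W$, with Gaussian white noise $W$, correspond to $\zeta=\delta A^*W$. Whenever this defines a random element of $\mathcal F^*$, Assumption 2 holds with $L=3$.

For a fixed design $\mathbf x=(x_1,\dots,x_n)$, suppose that the sampled operator $A_{\mathbf x}f=(Af(x_i))_i$ is bounded. Equip $\mathbb R^n$ with the norm $\|u\|_n^2=\frac1n\sum u_i^2$. Let the errors $\eta_i=Y_i-y(x_i)$ be independent and centred, with
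$$\mathbb E\eta_i^2\ge\sigma^2,\qquad\mathbb E\eta_i^4\le L(\mathbb E\eta_i^2)^2<\infty.$$
Then (2) is the solution associated with $A_{\mathbf x}$ and $\zeta=A_{\mathbf x}^*\eta$. Expanding the fourth moment shows that Assumption 2 holds for $A_{\mathbf x}$, with the same $L$ and $\delta=\sigma/\sqrt n$.

We put $\alpha:=1/(100L)$. A *parameter choice* is any positive random variable $\hat\lambda$. It may depend on the noise and on $f^\dagger$. Its smallest $(1-3\alpha)$-quantile $\lambda_0>0$ satisfies
$$\mathbb P(\hat\lambda\le\lambda_0)\ge1-3\alpha,\qquad\mathbb P(\hat\lambda\ge\lambda_0)\ge3\alpha .$$

**Lemma 3.** Under Assumptions 1 and 2, if $\mathbb P(e(\hat\lambda,\zeta)\le\varepsilon)\ge1-\alpha$, then $\lambda_0$ is $90\kappa^2L$-admissible.

*Proof.* Fix $g$, and change its sign if necessary so that $\langle v^\dagger,g\rangle\le0$. Let $T=\langle\zeta,g\rangle$ and $s^2=\mathbb ET^2$. By Theorem 1 a) and (6), with probability at least $1-\alpha$,
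$$\big|\,T+\hat\lambda|\langle v^\dagger,g\rangle|\,\big|\le2\kappa^2N_{\hat\lambda}(g).\tag{7}$$

Hölder's inequality gives $\mathbb E|T|\ge s/\sqrt L$. Since $T$ is centred, $\mathbb ET_+\ge s/(2\sqrt L)$. The Paley–Zygmund inequality for $T_+$ then yields
$$\mathbb P\big(T\ge s/(4\sqrt L)\big)\ge\frac1{16L}>4\alpha .$$
Hence some outcome satisfies (7), $\hat\lambda\le\lambda_0$ and $T\ge s/(4\sqrt L)$. It follows that
$$\delta\|Ag\|\le s\le8\kappa^2\sqrt L\,N_{\lambda_0}(g).$$

By Chebyshev's inequality, $\mathbb P(|T|>10\sqrt L\,s)\le\alpha$. Hence some outcome satisfies (7), $\hat\lambda\ge\lambda_0$ and $|T|\le10\sqrt L\,s$. Multiplying (7) by $\lambda_0/\hat\lambda\le1$, we obtain
$$\lambda_0|\langle v^\dagger,g\rangle|\le10\sqrt L\,s+2\kappa^2N_{\lambda_0}(g)\le82\kappa^2L\,N_{\lambda_0}(g).$$
Adding the two estimates proves the lemma. ∎

**Theorem 2.** Under Assumptions 1 and 2, there is $C=C(\kappa,L)$ such that every parameter choice satisfies
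$$\mathcal E(\lambda_0,\delta)\le C\,\mathbb E\,e(\hat\lambda,\zeta).$$
In particular, $\mathcal E(\lambda,\delta)\le C\,\mathbb E\,e(\lambda,\zeta)$ for every fixed $\lambda>0$.

*Proof.* By Markov's inequality, Lemma 3 applies to every $\varepsilon>\mathbb E\,e(\hat\lambda,\zeta)/\alpha$. The claim follows from Corollary 2. ∎

### 3.2 Learning from examples

For a fixed design, Theorem 2 compares two discrete problems. We now compare the learning algorithm (2) with the infinite dimensional problem (1), where $\mathcal H=L^2(\mathcal X,\nu)$ and $\nu$ is a probability measure.

**Assumption 3.**

i) $A$ maps $\mathcal F$ into a separable RKHS $\mathcal H_K$ on $\mathcal X$ with measurable kernel. Moreover, $K(x,x)\le1$ and $\|Af\|_{\mathcal H_K}\le c_A\|f\|$.

ii) The examples are i.i.d. with $X\sim\nu$. For some $\sigma>0$ and $L\ge3$, the noise $\eta=Y-Af^\dagger(X)$ satisfies, almost surely,
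$$\mathbb E(\eta|X)=0,\qquad\mathbb E(\eta^2|X)\ge\sigma^2,\qquad\mathbb E(\eta^4|X)\le L\,\mathbb E(\eta^2|X)^2<\infty .$$

iii) There is $\mu>0$ such that $\Phi(h)\ge\mu\|h\|^2$ whenever $\|h\|\le1$.

If $\mathcal F$ is a Hilbert space, i) is the bounded evaluation hypothesis of [1], together with measurability. Condition iii) holds for the $p$-th power penalties of Example 1 when $1<p\le2$, because Hölder's inequality gives
$$\int(|f^\dagger|+|h|)^{p-2}|h|^2\ge\|h\|_p^2\,\big(\|f^\dagger\|_p+\|h\|_p\big)^{p-2}.$$

A sample may miss sets of measure less than $1/n$, whereas deterministic noise can concentrate on them. This causes a difficulty when $\lambda$ is very small. The next lemma, valid for any operator, allows us to raise such a parameter.

**Lemma 4.** Let
$$\lambda_*:=\frac{\delta^2}{\varepsilon\,(1+|v^\dagger|^*_\varepsilon)} .$$
If $\lambda$ is $t$-admissible with $t\ge1$, then $\max(\lambda,\lambda_*)$ is $4t^3$-admissible.

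*Proof.* We may suppose that $\lambda<\lambda_*$. Fix $g$ and let $m=t\|Ag\|/\delta$. By admissibility and (6), $\|A^*\xi\|_{\lambda,\varepsilon}\le t\|\xi\|/\delta$ for every $\xi$. Taking $\xi=Ag$, we can write
$$Bg=m(\lambda a+Bb),\qquad|a|_\varepsilon^*\le1,\quad|b|_\varepsilon\le1 .$$
The vector $g'=g-mb$ satisfies $Bg'=m\lambda a$, so $N_\lambda(g')\le\lambda\varepsilon(|g|_\varepsilon+2m)$. Applying admissibility to $g'$, we get
$$|\langle v^\dagger,g\rangle|\le t\varepsilon(|g|_\varepsilon+2m)+m\varepsilon|v^\dagger|_\varepsilon^*\le t\varepsilon|g|_\varepsilon+\frac{2t^2\delta\|Ag\|}{\lambda_*}.$$
Since $\delta\|Ag\|\le tN_\lambda(g)\le tN_{\lambda_*}(g)$, we conclude that
$$\delta\|Ag\|+\lambda_*|\langle v^\dagger,g\rangle|\le(2t+2t^3)N_{\lambda_*}(g).\qquad∎$$

**Theorem 3.** Under Assumptions 1 and 3, there is a constant $C$, depending only on $\kappa,L,\mu,c_A,\sigma$ and $\|v^\dagger\|$, with the following property. For every $n$, every $\varepsilon>0$ and every positive measurable function $\hat\lambda$ of the sample,
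$$\mathbb P\big(S(\hat f_{\hat\lambda},f^\dagger)\le\varepsilon\big)\ge1-\frac{\alpha}{10}\quad\Longrightarrow\quad\mathcal E(\sigma/\sqrt n)\le C\varepsilon .\tag{8}$$
Consequently, (3) holds with a constant depending on the same quantities.

*Proof.* Inequality (3) follows from (8) by Markov's inequality. To prove (8), let $\delta=\sigma/\sqrt n$ and $t=4(90\kappa^2L)^3$. Choose $\varepsilon_0\in(0,\mu)$ such that
$$16\,t\,c_A\sqrt{\varepsilon_0/\mu}\le\sigma .$$

We first dispose of large $\varepsilon$. For $\lambda=1$ and $\|\xi\|\le\sigma$, identity (5) gives $e\le\sigma^2/4+\|v^\dagger\|\|h\|$. If $\|h\|\ge1$, Lemma 1 gives $e\ge\mu\|h\|^{\kappa'}$. Thus $\mathcal E(\delta)$ is bounded by a constant of the permitted kind, and (8) holds for $\varepsilon>\varepsilon_0$.

Now let $\varepsilon\le\varepsilon_0$. By iii) and convexity, $U_\varepsilon$ lies in the ball of radius $r:=\sqrt{\varepsilon/\mu}<1$.

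*Step 1: conditioning on the design.* Let $\Omega$ be the set of designs $\mathbf x$ for which the event in (8) has conditional probability at least $1-\alpha$. Markov's inequality gives $\mathbb P(\Omega)\ge9/10$.

Let $\lambda_0(\mathbf x)$ be the smallest conditional $(1-3\alpha)$-quantile of $\hat\lambda$, and put $\lambda_1(\mathbf x)=\max(\lambda_0(\mathbf x),\lambda_*)$. Denote by $\hat N_\lambda$ the function $N_\lambda$ associated with $A_{\mathbf x}$. By Example 2 and Lemmas 3 and 4, for almost every $\mathbf x\in\Omega$,
$$\delta\|Ag\|_n+\lambda_1|\langle v^\dagger,g\rangle|\le t\hat N_{\lambda_1}(g)\qquad\text{for all }g .$$
Let $\lambda_2\ge\lambda_*$ be a median of $\lambda_1(\mathbf x)$. We will show that $\lambda_2$ is $C$-admissible for $A$.

*Step 2: passing to the exact operator.* Fix $g$, and let $u=Ag$ and $K_x=K(x,\cdot)$. The variable
$$Z:=\Big\|\frac1n\sum_{i=1}^nu(X_i)K_{X_i}-\int u(x)K_x\,d\nu(x)\Big\|_{\mathcal H_K}$$
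satisfies $\mathbb EZ^2\le\|u\|^2/n$. Hence $Z\le4\|u\|/\sqrt n$ with probability at least $15/16$. The reproducing property gives $\hat N_\lambda(g)\le N_\lambda(g)+c_ArZ$ for all $\lambda$. By the choice of $\varepsilon_0$, the inequality
$$\delta\|u\|_n+\lambda_1|\langle v^\dagger,g\rangle|\le tN_{\lambda_1}(g)+\tfrac14\delta\|u\|\tag{9}$$
fails with probability at most $1/10+1/16$.

*Step 3: the noise term.* Suppose first that $\|u\|_\infty^2\le n\|u\|^2/10$. Then the variance of $\|u\|_n^2$ is at most $\|u\|^4/10$, so
$$\mathbb P\big(\|u\|_n<\|u\|/2\big)\le8/45 .$$
Since $1/10+1/16+8/45<1/2$, some design satisfies (9), $\|u\|_n\ge\|u\|/2$ and $\lambda_1\le\lambda_2$. Therefore $\delta\|u\|\le4tN_{\lambda_2}(g)$.

In the opposite case,
$$\delta\|u\|\le\frac{\sqrt{10}\,\sigma\|u\|_\infty}{n}\le\frac{\sqrt{10}\,\sigma c_Ar\,|g|_\varepsilon}{n}.$$
On the other hand, $|v^\dagger|^*_\varepsilon\le\|v^\dagger\|r/\varepsilon$, so
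$$N_{\lambda_2}(g)\ge\lambda_*\varepsilon|g|_\varepsilon\ge\frac{\sigma^2|g|_\varepsilon}{n\,(1+\|v^\dagger\|r/\varepsilon)} .$$
Using $r<1$ and $r^2/\varepsilon=1/\mu$, we obtain
$$\delta\|u\|\le\frac{\sqrt{10}\,c_A}{\sigma}\Big(1+\frac{\|v^\dagger\|}{\mu}\Big)N_{\lambda_2}(g).$$
In both cases, $\delta\|Ag\|\le CN_{\lambda_2}(g)$.

*Step 4: the bias term.* Some design satisfies (9) and $\lambda_1\ge\lambda_2$. Multiplying (9) by $\lambda_2/\lambda_1$ and using Step 3, we get
$$\lambda_2|\langle v^\dagger,g\rangle|\le tN_{\lambda_2}(g)+\tfrac14\delta\|u\|\le CN_{\lambda_2}(g).$$
The number $\lambda_2$ does not depend on $g$. It is therefore $C$-admissible, and Corollary 2 gives (8). ∎

**Remark 1.** Condition iii) cannot be dropped from (8) if $C$ is to be independent of $\nu$. Take $\mathcal X=\{1,2\}$, $Af(x)=f_x$, $f^\dagger=(1,0)$ and $J(f)=(|f_1|^p+|f_2|^p)/p$ with $p>2$. Let the noise be standard Gaussian, and let $\nu(\{2\})=\beta/n$ with $\beta=\alpha/20$.

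With probability at least $1-\alpha/10$, the second point is not sampled and the choice $\lambda=1/n$ has error $O(1/n)$. In (1), an error $O(1/n)$ for exact data requires $\lambda=O(n^{-1/2})$. Positive noise of norm $n^{-1/2}$ supported at the second point then gives
$$\beta f_2/n+\lambda f_2^{p-1}=\sqrt\beta/n .$$
The resulting error is at least $f_2^p\ge c\,n^{-p/(2p-2)}$, which is not $O(1/n)$.

### 3.3 Necessity of quasi-symmetry

In this subsection $\psi:\mathbb R\to\mathbb R$ is any differentiable convex function that is not affine. We denote its Bregman distance by $D_\psi$, and consider the penalty $J(f)=\sum_{j=1}^d\psi(f_j)$ on $\mathbb R^d$. For invertible $A$, the solutions and errors of Section 2.2 remain well defined. We write $W$ for a standard Gaussian vector.

**Lemma 5.** Suppose that, for some $\theta\in(0,1]$,
$$D_\psi(x-\theta k,x)\le D_\psi(x+k,x)\qquad\text{for all }x,k\in\mathbb R .$$
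Then $\psi$ is quasi-symmetric with constant $10/\theta^2$.

*Proof.* Consider two points with positive symmetric Bregman distance. The hypothesis and the conclusion are invariant under affine changes of variable, addition of affine functions and multiplication by positive constants. We may therefore take the points to be $0$ and $1$, with $\psi(0)=\psi'(0)=0$ and $\psi'(1)=1$. We must show that $\psi(1)\ge\theta^2/10$.

Choose $x\in(0,1)$ with $\psi'(x)=a:=\theta/4$. Then
$$(1-a)(x+\theta x-1)\le D_\psi(x+\theta x,x)\le D_\psi(0,x)\le ax .$$
This gives $1-x\ge2\theta x/3$, and so $1-x\ge2\theta/5$. Hence $\psi(1)\ge a(1-x)\ge\theta^2/10$. ∎

For a closed proper convex function $F$ on $\mathbb R^k$, let $P_F(z)$ be the minimizer of $F(x)+\frac12|x-z|^2$. This map is nonexpansive. We use the following standard fact [20, Theorems 7.17 and 7.33].

> Suppose that finite convex functions $F_m$ converge pointwise on a dense set to a closed proper convex function $F$ whose domain has nonempty interior. Then $P_{F_m}(z)\to P_F(z)$ for every $z$.

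**Theorem 4.** For a differentiable, convex, non-affine $\psi$, the following are equivalent.

i) $\psi$ is quasi-symmetric.

ii) There is $C$ such that $\mathcal E(\lambda,\delta)\le C\,\mathbb E\,e(\lambda,\delta A^*W)$ for every $d$, every invertible $d\times d$ matrix $A$, and all $f^\dagger,\lambda,\delta$.

iii) There are $c,C>0$ such that $\mathcal E(\lambda,c)\le C\,\mathbb E\,e(\lambda,A^*W)$ for every invertible $5\times5$ matrix $A$ and all $f^\dagger,\lambda$.

*Proof.* If i) holds, Lemma 1 shows that $\psi$ is superlinear. Thus $J$ satisfies Assumption 1 with $\kappa$ independent of $d$, and Theorem 2 gives ii). Clearly ii) implies iii).

Suppose that iii) holds and i) fails. We will approximate a constraint onto a thin cone, on which the error vanishes for most noise directions.

For a closed convex $\Psi\ge0$ on $\mathbb R^3$ with $\Psi(0)=0$, put
$$e_\Psi(z):=\langle z-P_\Psi z,P_\Psi z\rangle\in[0,|z|^2/4].$$
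Call $\Psi$ *dominated* if
$$\sup_{|z|\le c}e_\Psi(z)\le C\,\mathbb E\,e_\Psi(W).\tag{10}$$
By dominated convergence, this property passes to limits of the kind described above.

*Step 1: restriction to subspaces.* Let $T:\mathbb R^3\to\mathbb R^5$ be linear and injective, with $T^*J'(f^\dagger)=0$. We claim that $\Psi(x)=\lambda D(f^\dagger+Tx,f^\dagger)$ is dominated.

Complete $T$ to an isomorphism $(x,x')\mapsto Tx+T'x'$. For $\tau>0$, let $A_\tau$ be the inverse of $(x,x')\mapsto Tx+\tau T'x'$, and put
$$F_\tau(x,x')=\lambda J(f^\dagger+Tx+\tau T'x')-\lambda J(f^\dagger).$$
For the operator $A_\tau$ and noise $z\in\mathbb R^5$, the solution satisfies $A_\tau h=P_{F_\tau}z$. Hence
$$0\le\lambda\,e(\lambda,A_\tau^*z)=\big\langle z-P_{F_\tau}z-F_\tau'(0),\,P_{F_\tau}z\big\rangle\le\tfrac14|z-F_\tau'(0)|^2 .$$
As $\tau\to0$, we have $F_\tau(x,x')\to\Psi(x)$ and $F_\tau'(0)\to0$. The middle expression therefore tends to $e_\Psi(z_1,z_2,z_3)$. Passing to the limit in iii) proves the claim.

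*Step 2: rescaling $\psi$.* By Lemma 5, for each $m\in\mathbb N$ there are $a_m$ and $k_m\ne0$ such that
$$\omega_m:=D_\psi(a_m-k_m/m^2,a_m)>D_\psi(a_m+k_m,a_m).$$
The nonnegative convex function
$$\Delta_m(s):=\omega_m^{-1}D_\psi(a_m+sk_m/m,\,a_m)$$
satisfies $\Delta_m(0)=0$, $\Delta_m(m)<1$ and $\Delta_m(-1/m)=1$. Thus $\Delta_m(s)\to0$ and $\Delta_m'(s)\to0$ for $s\ge0$, while $\Delta_m(s)\to\infty$ for $s<0$.

Fix $\rho\in(0,1/2)$, and put $s_0=c\rho^2/2$ and $q=c/4$. The function $b\mapsto b(\psi'(b)-\psi'(0))$ is continuous, vanishes at $0$ and is unbounded above. It therefore takes the value $qs_0\omega_m$ at some $b_m$. Set
$$\Theta_m(s):=\omega_m^{-1}D_\psi(sb_m/s_0,\,0),\qquad\text{so that}\qquad\Theta_m'(s_0)=q .$$
On $\mathbb R^3$, consider the linearly independent forms
$$\ell_1(x)=x_3,\qquad\ell_{2}(x)=\rho x_1+x_2-x_3/\rho,\qquad\ell_{3}(x)=\rho x_1-x_2-x_3/\rho,$$
and define
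$$\Psi_m(x):=\sum_{i=1}^3\Delta_m(\ell_i(x))+\Theta_m(x_3).$$

*Step 3: each $\Psi_m$ is dominated.* Fix $m$ and take $w$ with $\psi'(w)\ne0$. Apply Step 1 with $\lambda=1/\omega_m$, $f^\dagger=(a_m,a_m,a_m,0,w)$ and
$$Tx=\Big(\frac{k_m}{m}\ell_1(x),\ \frac{k_m}{m}\ell_2(x),\ \frac{k_m}{m}\ell_3(x),\ \frac{b_m}{s_0}x_3,\ \frac{\ell(x)}{\psi'(w)}\Big).$$
Here $\ell$ is the linear form determined by $T^*J'(f^\dagger)=0$, and it does not depend on $w$. We find that
$$\Psi_m(x)+\omega_m^{-1}D_\psi\big(w+\ell(x)/\psi'(w),\,w\big)$$
is dominated. It suffices to make the second term tend to zero pointwise. To this end we show that, for each $R\ge1$, some $w$ satisfies
$$D_\psi\big(w+s/\psi'(w),w\big)\le|s|/R\qquad\text{for }|s|\le R.\tag{11}$$

We argue as in Borel's growth lemma. After a reflection, we may assume that $\psi'(w_0)>0$ for some $w_0$. Define $w_{i+1}=w_i+2R/\psi'(w_i)$. If $\psi'(w_{i+1})>(1+1/R)\psi'(w_i)$ for every $i$, then $w_i$ converges while $\psi'(w_i)\to\infty$, which is impossible. So the reverse inequality holds for some $i$. Let $w$ be the midpoint of $[w_i,w_{i+1}]$. This interval contains $w\pm R/\psi'(w)$, and $\psi'$ varies on it by at most $\psi'(w)/R$. This proves (11).

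*Step 4: the limit problem.* On $[0,\infty)$, the functions $\Theta_m$ are convex and nondecreasing, with $\Theta_m(s)\le qs$ for $s\le s_0$. By Helly's selection theorem, a subsequence converges pointwise with values in $[0,\infty]$. Let $\Theta$ be the closure of the limit, which differs from the limit at no more than one point.

Outside at most one plane, $\Psi_m$ converges along this subsequence to the function $\Psi$ that equals $\Theta(x_3)$ on the cone
$$\mathcal C=\{x:\ x_3\ge0,\ \ |x_2|+x_3/\rho\le\rho x_1\}$$
and equals $+\infty$ elsewhere. Its domain has nonempty interior, so $\Psi$ is dominated.

Let $x^*=(c/2,0,s_0)\in\mathcal C$ and $z^*=x^*+(0,0,q)$. Then $|z^*|\le c$ and $x^*+\Psi_m'(x^*)\to z^*$. By nonexpansiveness, $P_\Psi z^*=x^*$. Hence
$$e_\Psi(z^*)=qs_0=c^2\rho^2/8 .$$

Now let $z$ be arbitrary and $x=P_\Psi z$. Then $|x|\le|z|$, and $\langle z-x,u\rangle\le0$ whenever $\Psi(x+u)\le\Psi(x)$. The choice $u=(x_1,x_2,0)$ gives
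$$e_\Psi(z)\le(z_3-x_3)x_3\le\rho^2|z|^2 .$$
In particular, $e_\Psi(z)=0$ unless $x_3>0$. If $x_3>0$, the choices $u=x_3(0,\pm1/\rho,-1)$ give $|z_2-x_2|\le\rho(z_3-x_3)$. Since $|x_2|\le\rho x_1$, it follows that $|z_2|\le2\rho|z|$.

In dimension three, $W_2/|W|$ is uniform on $[-1,1]$ and independent of $|W|$. Therefore
$$\mathbb E\,e_\Psi(W)\le\rho^2\cdot3\cdot2\rho=6\rho^3 .$$
Inequality (10) now gives $c^2\le48C\rho$, which is false for small $\rho$. ∎

**Remark 2.** By Lemma 1, a non-affine quasi-symmetric function grows faster than linearly and at most polynomially. The uniform inequality thus fails for the Huber penalty, for $\psi(t)=\sqrt{1+t^2}$ and for $\psi(t)=\cosh t$. The last example shows that strong convexity and analyticity together are not sufficient.

## 4 Connection between convergence rates

### 4.1 Convergence rates in the deterministic setting

For exact data, Theorem 1 gives
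$$e(\lambda,0)\asymp\inf_{b\in\mathcal F}\big\{\Phi^*(-v^\dagger-A^*Ab)+\Phi(\lambda b)\big\}.$$
This characterizes every rate of the bias in terms of the approximation of $v^\dagger$ by the range of $A^*A$. For noisy data we obtain the following theorem. The implication from ii) to i) is classical, and the new part is its converse.

**Theorem 5.** Let Assumption 1 hold and let $0<\gamma<1$. The following are equivalent.

i) $\mathcal E(\delta)=O(\delta^\gamma)$ as $\delta\to0$.

ii) There is $C_1$ such that the variational source condition
$$\langle J'(f^\dagger),f^\dagger-f\rangle\le\tfrac12D(f,f^\dagger)+C_1\|A(f-f^\dagger)\|^\gamma\tag{12}$$
holds for all $f\in\mathcal F$.

*Proof.* Assume ii), and take $\lambda=\delta^{2-\gamma}$ and $\|\xi\|\le\delta$. Put $s=\|Ah\|/\delta$ in (5). Since $\Phi(h)\le e$, we obtain
$$e\le\delta^\gamma(1-s^2+2C_1s^\gamma)\le C\delta^\gamma .$$

Now assume i). For $k\ge0$, let $\delta_k=2^{-k}$ and $\varepsilon_k=M\delta_k^\gamma$, with $M$ so large that $\varepsilon_k>\mathcal E(\delta_k)$ for every $k$. Put $t=2\kappa^2$. By Corollary 2, there is a $t$-admissible parameter $\lambda_k$ at the levels $\varepsilon_k,\delta_k$. By (6), we can write
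$$v^\dagger=a_k+Bd_k,\qquad|a_k|^*_{\varepsilon_k}\le t,\qquad\lambda_k|d_k|_{\varepsilon_k}\le t .$$

Convexity gives $U_{\varepsilon_{k+1}}\subset U_{\varepsilon_k}\subset2U_{\varepsilon_{k+1}}$. Hence the norms at consecutive levels differ by at most a factor $2$, and so do the starred norms. Let $g=d_{k+1}-d_k$, so that $Bg=a_k-a_{k+1}$. Choose $j\in\{k,k+1\}$ with the smaller $\lambda_j$. Then
$$\lambda_j|g|_{\varepsilon_j}\le3t,\qquad|Bg|^*_{\varepsilon_j}\le3t .$$
Admissibility of $\lambda_j$ yields $\|Ag\|\le6t^2\varepsilon_j/\delta_j$. Since $\gamma<1$, summing over the levels gives
$$\|Ad_k\|\le C\delta_k^{\gamma-1}.$$

For every $h\in\mathcal F$ and every $k$, it follows that
$$|\langle v^\dagger,h\rangle|\le t\varepsilon_k|h|_{\varepsilon_k}+C\delta_k^{\gamma-1}\|Ah\| .$$
Apply Lemma 2 with $R=1+\Phi(h)/\varepsilon_k$. Because $\kappa'>1$, we have $2\kappa^2tR^{1/\kappa'}\le R/2+C$. Thus
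$$|\langle v^\dagger,h\rangle|\le\tfrac12\Phi(h)+C\delta_k^\gamma+C\delta_k^{\gamma-1}\|Ah\| .$$

If $0<\|Ah\|\le1$, choose $k$ with $\delta_{k+1}<\|Ah\|\le\delta_k$. If $Ah=0$, let $k\to\infty$. If $\|Ah\|>1$, use the fact that $|\langle v^\dagger,h\rangle|-\frac12\Phi(h)$ is bounded above, by superlinear growth. In each case we obtain (12). ∎

### 4.2 Conversion of convergence rates

**Corollary 3.** Let Assumptions 1 and 3 hold, and let $\gamma>0$.

a) If some sequence of parameter choices satisfies $\mathbb E\,S(\hat f_{\hat\lambda_n},f^\dagger)=O(n^{-\gamma/2})$, then $\mathcal E(\delta)=O(\delta^\gamma)$. If in addition $\gamma<1$, then $f^\dagger$ satisfies (12).

b) If $\mathcal E(\delta)\ge c\,\delta^\gamma$ for some $c>0$ and all small $\delta$, then there is $c'>0$ such that, for all large $n$ and every parameter choice,
$$\mathbb E\,S(\hat f_{\hat\lambda},f^\dagger)\ge c'\,n^{-\gamma/2}.$$

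*Proof.* For $\delta\le\sigma$, let $n=\lfloor\sigma^2/\delta^2\rfloor$. Then $\mathcal E(\delta)\le\mathcal E(\sigma/\sqrt n)$, and a) follows from Theorems 3 and 5. Part b) follows directly from (3). ∎

**Remark 3.** For white noise of level $\sigma/\sqrt n$, as in Example 2, we can use Theorem 2 in place of Theorem 3. The corollary then holds without Assumption 3, and so covers $L^p$ penalties for every $1<p<\infty$.

## 5 Conclusion

The comparison between random and deterministic noise in [1] does not require the method to be linear. For quasi-symmetric penalties, the Bregman error of Tikhonov regularization is equivalent to a convex function of the noise. From this we obtained a two-sided bias-variance decomposition, the comparison for arbitrary parameter choices, and the necessity of variational source conditions with exponent below one. With a bounded kernel, bounded kurtosis and quadratic growth, the comparison applies to the learning algorithm (2) itself. Among differentiable separable penalties, quasi-symmetry is exactly the condition for a uniform Gaussian inequality at fixed parameter.

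These results are restricted to linear operators, least squares data terms and Bregman errors. They do not cover nondifferentiable penalties such as the $\ell^1$ norm or total variation, and we have not optimized the constants.
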